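# Catastrophic Goodhart in the moment problem: maximum entropy densities exist for almost all moments

Claude

*Autonomous unpublished manuscript*

## Abstract

When a density on $\mathbb R^d$ is reconstructed from finitely many polynomial moments by maximizing entropy, the maximum may not be attained. Hauck, Levermore and Tits (2008) showed that the moment vectors for which this happens are negligible, provided that two conjectures about the boundary of the associated exponential family hold. We prove the conjectured regularity, in real analytic form, in every dimension and degree. It follows that the exceptional moment vectors form a finite union of analytic manifolds of codimension at least one. This is sharp: the codimension is exactly one in the 26- and 35-moment systems of gas dynamics. We also show that the wave speeds of the moment equations blow up at every exceptional point, and that maximum likelihood estimates in polynomial exponential families exist almost surely. Our starting point is that the maximum is lost through catastrophic Goodhart: a heavy-tailed statistic gains expectation at vanishing cost in KL divergence.

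## 1 Introduction

Entropy maximization is the standard way to choose a density when only some of its moments are known. In kinetic theory it turns the Boltzmann equation into a hierarchy of hyperbolic moment systems (Levermore, 1996). In statistics it is dual to maximum likelihood for densities $e^p$ with $p$ a polynomial.

Beyond degree two, the method can fail. Some moment vectors are realized by many densities, none of which has the largest entropy (Junk, 1998). Such vectors are called *degenerate*, and the moment equations are undefined at them.

The cause is the effect that Kwa, Thomas and Garriga-Alonso (2024) call catastrophic Goodhart in reinforcement learning. If a reward is heavy-tailed under a base distribution, moving a vanishing mass far into the tail raises the expected reward while the Kullback-Leibler (KL) divergence tends to zero. In the moment problem, the base distribution is some $e^p$ and the reward is a polynomial of top degree. A constraint on that polynomial can then be met without changing the limiting density.

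How often does this happen? For the moments $1,v,v^2,v^4$ on the line, it happens on an open set. For the translation-invariant moment spaces used in physics, the degenerate set has been expected to be negligible. In general, however, this was known only conditionally.

We prove it unconditionally. The base densities that allow the Goodhart effect are those under which the top-degree statistic is heavy-tailed. A parity constraint leaves too few of them to account for an open set of moments. Turning this count into a proof requires the moments of these densities to depend regularly on their parameters, even though their tails can be too heavy to differentiate under the integral sign. That regularity is our main technical result.

## 2 Background

### 2.1 Moments and entropy

Let $M=M_0\oplus\dots\oplus M_N$ be an $n$-dimensional space of real polynomials on $\mathbb R^d$, where $N\ge2$ and $M_j$ consists of forms of degree $j$. Write $p_j$ for the part of $p$ of degree $j$. We assume:

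- $M$ is translation invariant, that is, closed under partial derivatives.
- $M_N$ contains a form $w$ with $w(v)>0$ for all $v\ne0$. In particular, $N$ is even.

This covers the space of all polynomials of degree at most $N$, and the admissible spaces of Hauck et al. (2008). We give $M$ a Euclidean norm.

A *density* is a measurable $f\ge0$ with $0<\int(1+|v|^N)f<\infty$. Its *moment vector* is the functional $\rho_f\in M^*$ given by $\rho_f(q)=\int qf$. The moment vectors form a convex cone $\mathcal R$. Put
$$H(f)=\int (f\log f-f),\qquad D_{KL}(f\|g)=\int\Big(f\log\frac fg-f+g\Big).$$
Maximizing entropy means minimizing $H$. The *degenerate set* $\mathcal D$ consists of those $\rho\in\mathcal R$ for which $H$ has no minimizer subject to $\rho_f=\rho$.

### 2.2 Exponential densities and heavy tails

Define
$$Z(p)=\int e^p,\qquad \mathcal A=\{p\in M: e^p\text{ is a density}\},\qquad r(p)=\rho_{e^p}\quad(p\in\mathcal A).$$
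Let $\mathcal A^\circ\subseteq\mathcal A$ be the set of $p$ with $p_N$ negative definite.

If $Z(p)<\infty$, then $p$ is bounded above (Lemma 2), so $p_N\le0$. Hence $\mathcal A^\circ$ is the interior of $\mathcal A$. Moreover, $p\in\mathcal A$ lies outside $\mathcal A^\circ$ exactly when $\int e^{\varepsilon w}e^p=\infty$ for every $\varepsilon>0$. In other words, the boundary parameters are those for which $w$ is heavy-tailed under $e^p$.

For a unit vector $\omega$, define $e_\omega\in M^*$ by $e_\omega(q)=q_N(\omega)$. This is the limiting contribution to the moments of a mass $t^{-N}$ placed at $t\omega$. For a form $P\le0$, let $C(P)$ be the convex cone generated by $0$ and the $e_\omega$ with $P(\omega)=0$.

### 2.3 Degenerate moments

The loss of an entropy maximizer through escaping mass is classical (Csiszár, 1984; Cover and Thomas, 2006, Chapter 12). Junk (1998, 2000) determined $\mathcal D$ when there is a single moment of highest growth, which includes $d=1$. Junk and Unterreiter (2002) showed that degeneracy occurs arbitrarily close to equilibrium. Schneider (2004) restored existence by relaxing the constraints.

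Hauck, Levermore and Tits (2008) treated several moments of top degree and described $\mathcal D$ as a union of cones. They deduced that $\mathcal D$ is null and nowhere dense from two conjectures, which we paraphrase:

1. $\mathcal A\setminus\mathcal A^\circ$ splits into finitely many smooth manifolds, compatibly with the projection $p\mapsto p_N$.
2. On each of these manifolds, $r$ is a diffeomorphism onto its image.

To our knowledge, both the conjectures and their consequence for $\mathcal D$ have remained open.

## 3 Theoretical results

Lemma 1 and Proposition 1 express the known description of $\mathcal D$ in terms of the Goodhart effect. Theorem 1 proves the conjectures, and Theorems 2 and 3 determine the size of $\mathcal D$. Theorem 4 describes the moment equations near it. The appendix contains full proofs. "Subanalytic" always means globally subanalytic.

### 3.1 Degeneracy is catastrophic Goodhart

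**Lemma 1.** *If $p\in\mathcal A$ and $\nu\in C(p_N)$, there are densities $f_t$ with $\rho_{f_t}=r(p)+\nu$ and $D_{KL}(f_t\|e^p)\to0$ as $t\to\infty$.*

This is a version of Theorem 1 of Kwa et al. with several moments prescribed at once. A mass $t^{-N}$ near $t\omega$ shifts the moments by about $e_\omega$. If $p_N(\omega)=0$, it costs only $O(t^{N-1})$ nats per unit mass.

**Proposition 1** (compare Junk, 2000; Hauck et al., 2008). *The cone $\mathcal R$ is open, and each $\rho\in\mathcal R$ has a unique representation*
$$\rho=r(p)+\nu,\qquad p\in\mathcal A,\quad \nu\in C(p_N).$$
*The map $\rho\mapsto p$ is locally Lipschitz, and $\rho\in\mathcal D$ if and only if $\nu\neq0$.*

### 3.2 Heavy-tailed moments are piecewise analytic

**Theorem 1.** *The set $\mathcal A$ is subanalytic. The set $\mathcal A\setminus\mathcal A^\circ$ has a finite partition into subanalytic, real analytic submanifolds, on each of which $r$ is an analytic embedding. Given any finite semialgebraic partition of $M_N$, the pieces can be chosen so that $p\mapsto p_N$ maps each onto an analytic submanifold of one member of that partition.*

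Outline of proof: we write each moment as a Laplace transform,
$$r(p)(q)=\int_{\mathbb R}e^{-s}\,V_q(p,s)\,ds,\qquad V_q(p,s)=\int_{\{p>-s\}}q(v)\,dv. \tag{1}$$
The inner integral involves only semialgebraic data, so it is built from subanalytic functions and their logarithms. It absorbs the heavy tail in $v$. What remains is a one-dimensional integral with an exponentially decaying weight.

### 3.3 The degenerate set is small

**Theorem 2.** *Both $\mathcal D$ and the larger set $\mathcal R\setminus r(\mathcal A^\circ)$ are finite disjoint unions of analytic submanifolds of dimension at most $n-1$. In particular, $r(\mathcal A^\circ)$ is open, dense and of full Lebesgue measure in $\mathcal R$.*

Intuitively, the parameters lost by forcing $p_N$ to have zeros are at best recovered by choosing $\nu$. But $p_{N-1}$ has odd degree and must vanish at the same zeros. This costs at least one further parameter.

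**Theorem 3.** *Let $N\ge4$.*

*(a) If $M_N$ is spanned by $|v|^N$, then $\dim\mathcal D=n-\dim M_{N-1}$.*

*(b) If $M$ consists of all polynomials of degree at most $N$, then $\dim\mathcal D=n-1$. The same holds if $d\ge3$, $M$ is rotation invariant and $\dim M_N>1$.*

Part (a) is the case covered by Junk (2000). The two parts together give the dimension for every rotation-invariant $M$ with $d\geq 3$ and $N\ge4$. For $N=2$, the set $\mathcal D$ is empty.

**Corollary 1.** *Draw $k\ge n-1$ independent samples from any absolutely continuous distribution on $\mathbb R^d$. Almost surely, the likelihood has a unique maximizer in $\{e^p:p\in M,\ Z(p)=1\}$, and its parameter lies in $\mathcal A^\circ$.*

The usual existence criterion for exponential families requires steepness (Barndorff-Nielsen, 1978), which fails whenever $\mathcal A\ne\mathcal A^\circ$.

### 3.4 Wave speeds blow up at every degenerate point

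The transport part of Levermore's system is $\partial_t\int qe^p+\nabla_x\cdot\int vqe^p$, for $q\in M$. Its largest characteristic speed at $p\in\mathcal A^\circ$ is
$$\Lambda(p)=\max_{|\omega|=1}\ \max_{q\in M\setminus\{0\}}\frac{\left|\int (v\cdot\omega)\,q^2e^p\right|}{\int q^2e^p}.$$

**Theorem 4.** *For each $\rho\in\mathcal D$ there is $c>0$ such that*
$$\Lambda(p')\ge c\,|r(p')-\rho|^{-1/N}$$
*whenever $p'\in\mathcal A^\circ$ and $r(p')$ is sufficiently close to $\rho$.*

Junk (1998) found singular behavior of this kind in the one-dimensional five-moment system. Bounding wave speeds with test polynomials goes back at least to Boillat and Ruggeri (1997).

## 4 Examples

Theorem 3 gives the following dimensions for the quartic systems in $d=3$.

| Moments | $n$ | $\dim\mathcal D$ |
|---|---|---|
| degree $\le2$, $\lvert v\rvert^2v_i$, $\lvert v\rvert^4$ | 14 | 11 |
| degree $\le3$, $\lvert v\rvert^4$ | 21 | 11 |
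| degree $\le3$, $\lvert v\rvert^2v_iv_j$ | 26 | 25 |
| degree $\le4$ | 35 | 34 |

To see the difficulty in Theorem 1, take all polynomials of degree at most four in $(x,y)\in\mathbb R\times\mathbb R^6$, and let $p=-(1+x^2)|y|^2$. The $x$-marginal of $e^p$ is proportional to $(1+x^2)^{-3}$. All moments of degree at most four are finite, so $p\in\mathcal A$. However, the formal Jacobian of $r$ has the entry $\int x^8e^p=\infty$.

## 5 Discussion and Limitations

### 5.1 How likely is degeneracy?

A single generic moment vector is never degenerate. A family of them can be. In case (b) of Theorem 3, a path that crosses a hypersurface of $\mathcal D$ transversally still meets $\mathcal D$ after any small perturbation. We do not determine whether solutions of the moment equations that start in $r(\mathcal A^\circ)$ can reach $\mathcal D$.

### 5.2 Translation invariance

Proposition 1 and Theorem 1 do not use translation invariance, but Theorem 2 can fail without it. For $M=\operatorname{span}\{1,v,v^2,v^4\}$, take any Gaussian and increase only its fourth moment. By Proposition 1 the result is degenerate, and these vectors fill an open set.

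### 5.3 Relation to previous work

The description of $\mathcal D$ by cones, and the plan of stratifying the boundary and counting dimensions, are due to Hauck et al. We supply the regularity that their plan assumed, using the preparation and integration theorems quoted in Appendix A.2. None of our proofs relies on their paper or on the wording of its conjectures.

## 6 Conclusion

Entropy maximization fails exactly when part of a top-degree moment is supplied by vanishing mass in a heavy tail. For translation-invariant moment spaces, this happens only on finitely many manifolds of positive codimension. Maximum entropy densities therefore exist for almost all moments, although the moment equations are singular at every exception.

## A Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line.

### A.1 Lemma 1 and Proposition 1

**Lemma 2.** *If $p\in M$ and $Z(p)<\infty$, then $p$ is bounded above.*

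*Proof.* The function $\mu(t)=\max_{|v|\le t}p(v)$ is semialgebraic and nondecreasing. If it is unbounded, then $\mu(t)\ge t^a$ for some $a>0$ and all large $t$. Since $|\nabla p|\le Kt^{N-1}$ on $\{|v|\le t+1\}$, we have $p\ge\mu(t)-1$ on some ball of radius $ct^{1-N}$. Hence $Z(p)\ge ct^{-d(N-1)}e^{t^a}\to\infty$. ∎

We will use the following observation twice. If $f$ is a density and $B$ is a ball with $\int_Bf>0$, then
$$q\mapsto\Big(q'\mapsto\int_B q'qf\Big)\quad\text{is an isomorphism }M\to M^*, \tag{2}$$
because $\int_Bq^2f>0$ for $q\ne0$.

*Proof of Lemma 1.* Write $\nu=\sum_ia_ie_{\omega_i}$ with $a_i>0$ and $p_N(\omega_i)=0$. Let $B$ be the unit ball, and put
$$b_t=\frac{t^{-N}}{|B|}\sum_ia_i\mathbf 1_{B+t\omega_i}.$$
The moments of $b_t$ tend to $\nu$. By (2), there are $q_t\to0$ in $M$ such that
$$f_t=e^p(1+q_t\mathbf 1_B)+b_t$$
has moment vector exactly $r(p)+\nu$. For large $t$, the function $f_t$ is nonnegative, $b_t\le1$, and $b_t$ vanishes on $B$.

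The contribution of $B$ to $D_{KL}(f_t\|e^p)$ tends to zero. Outside $B$, use $(g+b)\log(1+b/g)-b\le b\log(1+b/g)$ with $g=e^p$. This bounds the remaining contribution by $\int b_t(\log2+|p|)$. Since $p_N(\omega_i)=0$, we have $|p|=O(t^{N-1})$ on the support of $b_t$. The bound is therefore $O(1/t)$. ∎

*Proof of Proposition 1.*

**Openness.** Apply (2) to the densities $f(1+q\mathbf 1_B)$ with $q$ small.

**Existence.** The moment vectors of bounded, compactly supported densities form a convex dense subset of the open convex set $\mathcal R$. They therefore exhaust it, so every $\rho\in\mathcal R$ has a density with finite $H$.

Put $J_\rho(p)=\rho(p)-Z(p)$. Young's inequality gives $J_{\rho_f}(p)\le H(f)$. Given $\rho_0\in\mathcal R$, choose finitely many points of $\mathcal R$ whose convex hull contains the closed ball of radius $2\varepsilon$ about $\rho_0$. Then $J_\sigma\le K$ for all $\sigma$ in that ball, and so
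$$J_\rho(p)\le K-\varepsilon|p|\qquad\text{when }|\rho-\rho_0|\le\varepsilon.$$
By Fatou's lemma, $J_\rho$ is upper semicontinuous. It thus has a maximizer $p$. Comparison with $J_\rho(-w)$ shows that $p$ is bounded uniformly for $|\rho-\rho_0|\le\varepsilon$.

Suppose $Z(p')<\infty$. Differentiate along the segment from $p$ to $p'$, using monotone convergence of the difference quotients. This gives
$$\rho(p'-p)\le\int(p'-p)e^p. \tag{3}$$
Taking $p'=p-w$ shows $\int we^p\le\rho(w)$, so $p\in\mathcal A$. Let $\nu=\rho-r(p)$.

If $q_N$ is positive definite, then $q$ is bounded below, and (3) with $p'=p-q$ gives $\nu(q)\ge0$. By continuity, $\nu(q)\ge0$ whenever $q_N\ge0$. The convex cone generated by all the $e_\omega$ is closed, since they form a compact set and $e_\omega(w)>0$. The bipolar theorem now gives a finite representation $\nu=\sum_i a_ie_{\omega_i}$ with $a_i>0$, possibly empty.

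Finally, take $p'=-\delta w$ in (3) and let $\delta\downarrow0$. This gives $\nu(p)\ge0$. Since $p_N\le0$, every $\omega_i$ is a zero of $p_N$. Thus $\nu\in C(p_N)$.

**Uniqueness and continuity.** Let $\rho=r(p)+\nu$ and $\rho'=r(p')+\nu'$ be two representations of the stated form. Then $(\nu'-\nu)(p'-p)=-\nu'(p)-\nu(p')\ge0$, so
$$(\rho'-\rho)(p'-p)\ \ge\ \int(e^{p'}-e^p)(p'-p)\ \ge\ c\,|p'-p|^2. \tag{4}$$
The last inequality follows by restricting the integral to the unit ball, and $c$ is uniform for bounded $p,p'$. This proves uniqueness and the local Lipschitz property.

**Degeneracy.** If $\rho_f=\rho$, then $H(f)=J_\rho(p)+D_{KL}(f\|e^p)$. By Lemma 1, the infimum of $H$ is $J_\rho(p)$. Only $f=e^p$ can attain it, and this density has moment vector $\rho$ exactly when $\nu=0$. ∎

### A.2 Theorem 1

A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use three published results.

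**(T1) Tameness** (van den Dries and Miller, 1996; van den Dries, 1998). Subanalytic sets form a polynomially bounded o-minimal structure containing the semialgebraic sets. In particular, they are closed under first-order definitions. Finitely many subanalytic sets and functions admit a finite cylindrical decomposition into analytic cells, compatible with the sets, on which the functions are analytic. Dimension is preserved by subanalytic bijections. If all fibers of a subanalytic surjection have dimension at most $k$ (respectively, at least $k$), then the dimension of the domain is at most (respectively, at least) $k$ plus that of the image.

**(T2) Preparation** (Lion and Rolin, 1997). The domain of a subanalytic function $f(x,u)$, with $u\in\mathbb R$, has a finite subanalytic partition with the following property. Each piece $T$ is either a graph over the $x$ variables, or satisfies $u\ne\theta(x)$ and
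$$f=a(x)\,|u-\theta(x)|^{k/l}\,U(\psi),\qquad \psi=\big(h(x),\ b(x)|u-\theta(x)|^{1/l},\ \tilde b(x)|u-\theta(x)|^{-1/l}\big).$$
Here $k\in\mathbb Z$ and $l\in\mathbb N$. The functions $\theta,a,b,\tilde b$ and the vector $h$ are subanalytic. The map $\psi$ is bounded on $T$, and $U$ is analytic and positive near the closure of $\psi(T)$.

**(T3) Integration** (Comte, Lion and Rolin, 2000; see also Cluckers and Miller, 2011). If $f(x,v)$ is subanalytic, the set of $x$ for which $f(x,\cdot)$ is integrable on $\mathbb R^d$ is subanalytic. On this set, $\int f(x,v)\,dv$ is constructible.

The next lemma is a form of Puiseux's theorem with parameters (compare Pawłucki, 1984).

**Lemma 3.** *Let $X$ be subanalytic and let $F$ be constructible on $X\times(0,1)$. Then $X$ has a finite partition into analytic cells $S$ with the following property. For $x\in S$ near any given $x_0\in S$, and all sufficiently small $t>0$,*
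$$F(x,t^l)=t^{-k}\sum_{j=0}^Jg_j(x,t)(\log t)^j, \tag{5}$$
*where $l\ge1$ and $k,J\ge0$ are integers and the $g_j$ are analytic near $(x_0,0)$ in $S\times\mathbb R$. If every $F(x,\cdot)$ is bounded, we may take $k=0$.*

*Proof.* Apply (T2) to one of the subanalytic functions $f$ from which $F$ is built. By (T1), partition $X$ into cells $S$ over which a single piece $T$ contains $\{0<u<\varepsilon(x)\}$, with $\varepsilon$ positive and analytic. Arrange also that all coefficient functions in (T2) are analytic and of constant sign on $S$.

If $\theta=0$ on $S$, boundedness of $\psi$ forces $\tilde b=0$. Then
$$f(x,t^l)=t^ka(x)\,U(h(x),b(x)t,0).$$
If $\theta$ has no zero on $S$, the formula in (T2) is already analytic across $u=0$. In both cases the limiting value of $\psi$ lies in the closure of $\psi(T)$. Hence $f(x,t^l)$ is an integer power of $t$ times a function $g$ analytic near $(x_0,0)$. If $f>0$, then $g(x_0,0)>0$, so $\log f(x,t^l)$ is a multiple of $\log t$ plus an analytic function.

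Take a common refinement of the partitions and a common multiple of the integers $l$. Sums and products then give (5).

Suppose $F(x,\cdot)$ is bounded and some $g_j(x,\cdot)$ has a nonzero Taylor coefficient of order $i<k$. Choose the least such $i$, and then the greatest such $j$. The term $t^{i-k}(\log t)^j$ dominates (5) and is unbounded, a contradiction. As this applies to every $x$, each $g_j$ is divisible by $t^k$. ∎

*Proof of Theorem 1.*

**Step 1: $\mathcal A$ is subanalytic.** Let $W(p,s)=\int_{\{p>-s\}}(1+|v|^N)\,dv$. We claim that
$$p\in\mathcal A\iff p\text{ is bounded above and }W(p,s)<\infty\text{ for all }s. \tag{6}$$
The forward implication follows from Lemma 2 and $W(p,s)\le e^s\int(1+|v|^N)e^p$.

For the converse, (T3) shows that $W(p,\cdot)$ is constructible, so it grows at most polynomially at $+\infty$. It is nondecreasing and vanishes for $s\le-\sup p$. Hence
$$\int(1+|v|^N)e^p=\int_{\mathbb R} e^{-s}W(p,s)\,ds<\infty.$$
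This proves (6). Its right side defines a subanalytic set by (T3) and (T1).

**Step 2: reduction to integrals over a fixed interval.** Fix $q\in M$. Formula (1) holds by Fubini's theorem, and $V_q$ is constructible on $\mathcal A\times\mathbb R$ by (T3).

Apply (T1) to the subanalytic functions from which $V_q$ is built. This partitions $\mathcal A$ into cells $S$ carrying analytic, subanalytic functions $\xi_1<\dots<\xi_m$, with $m\ge1$, such that $V_q$ is analytic on $S\times\mathbb R$ off their graphs. Below $\xi_1(p)$, the function $V_q(p,\cdot)$ is analytic and vanishes near $-\infty$. It therefore vanishes on that whole interval.

Set $\xi_{m+1}=\xi_m+2$. Cut each interval $(\xi_j,\xi_{j+1})$ at its midpoint, and parametrize the halves by
$$s=\xi_j+u(\xi_{j+1}-\xi_j),\qquad s=\xi_{j+1}-u(\xi_{j+1}-\xi_j),\qquad 0<u\le\tfrac12.$$
Parametrize $[\xi_{m+1},\infty)$ by $s=\xi_m+1/u$ on the same range of $u$. On $S$, the moment $r(p)(q)$ is now a finite sum of integrals
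$$I(p)=\int_0^{1/2}\kappa(p,u)F(p,u)\,du,$$
where $F(p,u)=V_q(p,s(p,u))$ is constructible and analytic on $S\times(0,1)$. There are two types.

- For a bounded interval, $\kappa=(\xi_{j+1}-\xi_j)e^{-s(p,u)}$ is analytic on $S\times\mathbb R$. Each $F(p,\cdot)$ is bounded, since $|V_q(p,s)|\le e^s\int|q|e^p$.
- For the unbounded interval, $\kappa=e^{-\xi_m(p)}u^{-2}e^{-1/u}$.

**Step 3: analyticity.** Refine the partition by applying Lemma 3 to each $F$. Fix $p_0$ in one of the resulting cells, and use analytic coordinates on that cell. Split $I$ at $u=\varepsilon^l$, with $\varepsilon$ small.

The integral over $[\varepsilon^l,1/2]$ is analytic near $p_0$, because its integrand is analytic near the compact set $\{p_0\}\times[\varepsilon^l,1/2]$.

In the other integral, substitute $u=t^l$ and use (5). The integrand extends holomorphically in $p$ to a complex neighborhood of $p_0$ that does not depend on $t\in(0,\varepsilon)$. For the first type we may take $k=0$, and the extension is bounded by $K(1+|\log t|)^J$. For the second type it is bounded by
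$$Kt^{-k-l-1}(1+|\log t|)^Je^{-t^{-l}}.$$
Both bounds are integrable, so the integral is holomorphic in $p$.

Do this for each $q$ in a basis of $M$, and take a common refinement. We obtain a finite partition of $\mathcal A$ into cells on which $r$ is analytic.

**Step 4: compatibility and embedding.** Refine once more by a cylindrical decomposition in which the coordinates of $M_N$ come first. Make it compatible with $\mathcal A^\circ$ and with the given partition of $M_N$. Each cell then projects onto an analytic cell contained in one member of that partition.

By Proposition 1, $r$ has a locally Lipschitz left inverse. Its restriction to each cell therefore has injective derivative and is a homeomorphism onto its image. ∎

### A.3 Theorem 2

*Proof.* Define
$$X=\{(p,\nu):p\in\mathcal A\setminus\mathcal A^\circ,\ \nu\in C(p_N)\},\qquad X_+=X\cap\{\nu\ne0\}.$$
The relation $\nu\in C(P)$ is semialgebraic by Carathéodory's theorem, so both sets are subanalytic. By Lemma 1 and Proposition 1, the map $\Psi(p,\nu)=r(p)+\nu$ is a bijection from $X$ onto $\mathcal R\setminus r(\mathcal A^\circ)$. It carries $X_+$ onto $\mathcal D$.

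Partition $X$ into finitely many analytic cells, compatible with $X_+$, each lying over a single piece $S$ from Theorem 1. On each cell, $\Psi$ is analytic. Its inverse $\rho\mapsto(p,\rho-r(p))$ is locally Lipschitz on the image of the cell, because both $\rho\mapsto p$ and $r|_S$ are. Thus $\Psi$ embeds each cell. It remains to show $\dim X\le n-1$.

Let $n_N=\dim M_N$ and
$$Y=\{(P,\nu):P\in M_N,\ P\le0,\ \nu\in C(P)\}.$$
Regard each $\nu$ as an element of $M_N$ through the inner product. The map $(P,\nu)\mapsto P+\nu$ is injective on $Y$. Indeed, $P+\nu=P'+\nu'$ implies
$$|P-P'|^2=(\nu'-\nu)(P-P')=\nu'(P)+\nu(P')\le0.$$
Hence $\dim Y\le n_N$.

Consider a nonempty fiber of the map $X\to Y$, $(p,\nu)\mapsto(p_N,\nu)$, over a point $(P,\nu)$. The form $P$ is not negative definite, so it has a zero $\omega$ on the unit sphere. For every $p$ in the fiber,
$$p(t\omega)=t^{N-1}p_{N-1}(\omega)+O(|t|^{N-2})\qquad(t\to\pm\infty).$$
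Since $p$ is bounded above and $N-1$ is odd, $p_{N-1}(\omega)=0$.

This linear condition is nontrivial. By translation invariance, $M_{N-1}$ contains $\omega\cdot\nabla w$, whose value at $\omega$ is $Nw(\omega)>0$. So each fiber has dimension at most $n-n_N-1$, and $\dim X\le n-1$.

Finally, on $\mathcal A^\circ$ we may differentiate under the integral sign, and the Jacobian of $r$ is a positive definite Gram matrix. Thus $r(\mathcal A^\circ)$ is open. Its complement in $\mathcal R$ is null, so it is dense. ∎

### A.4 Theorem 3

*Proof.* The previous proof gives $\dim\mathcal D=\dim X_+$. In every case considered, $|v|^N\in M$; under rotation invariance this follows by averaging $w$. Taking the Laplacian shows $|v|^{N-2}\in M$.

**(a)** If $(p,\nu)\in X_+$, then $p_N=0$. The parity argument gives $p_{N-1}=0$, and $\nu$ lies on the ray $C(0)$. Conversely, every $p\in M_0\oplus\dots\oplus M_{N-2}$ with $p_{N-2}$ negative definite belongs to $\mathcal A$. These $p$ form a nonempty open subset of that space. Hence
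$$\dim X_+=(n-1-\dim M_{N-1})+1.$$

**(b)** The case $d=1$ follows from (a), so let $d\ge2$. Let $\Sigma$ be the semialgebraic set of forms $P\le0$ in $M_N$ whose zeros on the unit sphere are a single antipodal pair of nondegenerate maxima.

We first check that $\Sigma\ne\emptyset$. For the full polynomial space, take $-|v|^{N-2}(v_2^2+\dots+v_d^2)$. In the rotation-invariant case, the restriction of $M_N$ to the sphere contains all spherical harmonics of some even degree $\ell\ge2$. Let $G$ be the corresponding Gegenbauer polynomial, normalized by $G(1)=1$. For $d\ge3$, it satisfies $|G|<1$ on $(-1,1)$ and $G'(1)>0$. So $|v|^N\big(G(v_1/|v|)-1\big)\in\Sigma$.

Any form in $M_N$ close to a given member of $\Sigma$ attains its maximum on the sphere at a single nondegenerate antipodal pair. Subtracting a multiple of $|v|^N$ puts it in $\Sigma$. Thus $\Sigma+\mathbb R|v|^N$ has interior, and $\dim\Sigma\ge n_N-1$.

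Fix $P\in\Sigma$ with zeros $\pm\omega$. For a unit vector $\theta$, let $\delta$ be its distance from $\{\pm\omega\}$. Then $P(\theta)\le-c\delta^2$. If $p_{N-1}(\omega)=0$ and $|p_{N-1}|<1$, then also $|p_{N-1}(\theta)|\le K\delta$.

Suppose in addition that $p_N=P$ and that $p_{N-2}<-1-K^2/(4c)$ on the sphere. Uniformly in $\theta$, as $t\to\infty$,
$$p(t\theta)\le t^{N-2}\Big(-ct^2\delta^2+Kt\delta-\frac{K^2}{4c}-1\Big)+O(t^{N-3})\le-t^{N-2}+O(t^{N-3}).$$
So $p\in\mathcal A$. These conditions define a nonempty open subset of an affine space of dimension $n-n_N-1$. For each such $p$, we may take $\nu$ to be any positive multiple of $e_\omega$. Therefore
$$\dim X_+\ge(n_N-1)+(n-n_N-1)+1=n-1.$$
Theorem 2 gives the reverse inequality. ∎

### A.5 Corollary 1

*Proof.* The empirical moment vector $\hat\rho(q)=k^{-1}\sum_iq(v_i)$ is a polynomial function of the sample, with values in the hyperplane $L=\{\rho:\rho(1)=1\}$. This map is a submersion exactly when the conditions $\nabla q(v_1)=\dots=\nabla q(v_k)=0$ force $q\in M$ to be constant.

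We can achieve this with at most $n-1$ points, by choosing each new point to lower the dimension of the solution space. Some maximal minor of the derivative is therefore a nonzero polynomial. So the map is a submersion almost everywhere.

Every empirical moment vector lies in $\overline{\mathcal R}$. At a submersion point, a neighborhood of $\hat\rho$ in $L$ lies in this cone. Hence $\hat\rho$ belongs to the interior of $\overline{\mathcal R}$, which is $\mathcal R$.

The set $\mathcal R\setminus r(\mathcal A^\circ)$ is null and invariant under positive scaling, so it meets $L$ in a null set of $L$. Preimages of null sets under submersions are null. Almost surely, then, $\hat\rho=r(\hat p)$ with $\hat p\in\mathcal A^\circ$, and $Z(\hat p)=\hat\rho(1)=1$.

For any other $p$ with $Z(p)=1$, the log-likelihood of $\hat p$ exceeds that of $p$ by
$$k\hat\rho(\hat p-p)=kD_{KL}(e^{\hat p}\|e^p)>0.\qquad∎$$

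### A.6 Theorem 4

*Proof.* Write $\rho=r(p)+\nu$ as in Proposition 1, so $\nu(w)>0$. Put
$$\delta=|r(p')-\rho|,\qquad \Lambda=\Lambda(p'),\qquad m_j=\int|v|^je^{p'}.$$

**The wave speed controls $m_{2N}$.** Give $M$ the norm $\|\cdot\|$ of $L^2(e^{p'})$. Each symmetric bilinear form $(q,q')\mapsto\int v_iqq'e^{p'}$ has norm at most $\Lambda$. Since $\partial_iw\in M$, Euler's identity gives
$$N\|w\|^2=\sum_i\int v_i\,w\,\partial_iw\;e^{p'}\le\Lambda\|w\|\sum_i\|\partial_iw\|.$$
Together with Hölder's inequality, this yields
$$m_{2N}\le K\Lambda^2m_{2N-2}\le K\Lambda^2m_{2N}^{1-1/N}m_0^{1/N}.$$
The mass $m_0$ is bounded for small $\delta$, so $m_{2N}\le K\Lambda^{2N}$.

**A small mass carries the excess moment.** Let $g=(e^{p'/2}-e^{p/2})_+$. We use the inequality $(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, then (4), and then the local Lipschitz property:
$$\int g^2\le\int(e^{p'}-e^p)(p'-p)\le\delta|p'-p|\le K\delta^2.$$
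By Minkowski's inequality,
$$\Big(\int wg^2\Big)^{1/2}\ge\big(r(p')(w)\big)^{1/2}-\big(r(p)(w)\big)^{1/2}.$$
As $\delta\to0$, the right side has a positive limit, because $\nu(w)>0$. Cauchy–Schwarz and $g^2\le e^{p'}$ now give
$$c\le\Big(\int wg^2\Big)^2\le\int g^2\int w^2g^2\le K\delta^2m_{2N}\le K\delta^2\Lambda^{2N}.$$
Therefore $\Lambda\ge c\,\delta^{-1/N}$. ∎
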